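# White Noise Asymptotics for the Path of Least Quantile of Squares Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least median of squares (LMS) estimator is one point on a path of cube root regression estimators, one for each quantile of the squared residuals. We find the limit of this path, indexed by the half-width of the fitted strip, for bounded exogenous regressors and i.i.d. errors with a smooth, strictly unimodal density. Centred and multiplied by $\sqrt n$, the path converges as a generalized random process to Gaussian white noise. Suitably weighted averages of the unsmoothed estimators are therefore root-$n$ asymptotically normal: for all coefficients if the errors are symmetric, and otherwise for the slopes in a model with an intercept. The limit is the sum of two independent white noises. One comes from a linear statistic and, under symmetry, has the covariance known for smoothed LMS estimators. The other has positive definite intensity, and with i.i.d. data it rules out asymptotic linearity. The limit theorem is proved for a class of estimators defined by moving hyperplanes, together with a necessary and sufficient condition for the second noise to vanish.

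## 1 Introduction

When part of a sample does not follow the regression model, a natural response is to fit the part that does. The LMS estimator of Rousseeuw (1984) is the centre of the narrowest strip that covers half of the observations. Its breakdown point, the smallest fraction of replaced observations that can make it unbounded, is close to $\frac12$. Covering $h$ of the $n$ observations gives a least quantile of squares (LQS) estimator, and varying $h$ gives a path of estimators.

The behaviour of one point on this path is well understood. It converges at rate $n^{-1/3}$ to the maximizer of a Gaussian process with quadratic drift (Kim and Pollard, 1990; Davies, 1990; for dependent data, Seo and Otsu, 2018). The usual route to a better rate is to change the criterion, as in Yohai (1987).

Zinde-Walsh (2002) smoothed the LMS criterion with a kernel. She observed that orthogonal kernels give asymptotically independent estimators, and proposed averaging them. She also described the limit of LMS as white noise, a generalized Gaussian process in the sense of Gel'fand and Vilenkin (1964). In that description the value of the process at a test function is, by definition, a smoothed estimator. This leaves two questions. Do the unsmoothed estimators themselves form a white noise? If they do, is it the same one?

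We show that the first answer is yes and the second is no. Take bounded exogenous regressors with limiting second moment matrix $Q$, and i.i.d. errors with a smooth, symmetric, strictly unimodal density $f$. Let $\hat\beta(a)$ be the LQS estimator at half-width $a$. For bounded $\psi$ with compact support in $(0,\infty)$,

$$\sqrt n\int\psi(a)(\hat\beta(a)-\beta_0)\,da\Rightarrow N\Big(0,\ K\int\psi(a)^2\frac{f(a)}{2f'(a)^2}\,da\Big).$$

Smoothing the criterion leads to this covariance with $Q^{-1}$ in place of $K$. We prove that $K$ depends only on the limiting law of the regressors, and that $K-Q^{-1}$ is positive definite for every such law. Averaging along the path thus restores the standard rate, but it leaves a Gaussian error that no influence function accounts for. Both conclusions also hold for the slopes under asymmetric errors when the model has an intercept.

The closest precedents are in monotone estimation. Groeneboom, Hooghiemstra and Lopuhaä (1999) treat integrals of a scalar process of maximizers by a blocking argument, which we adapt. In that setting smooth linear functionals are asymptotically linear (e.g. Huang and Wellner, 1995). Our Theorem 2 identifies exactly when this remains true for the criteria considered here. Volgushev (2020) proved that smoothed binary regression quantiles at different levels are asymptotically independent. His proof rests on a pointwise linearization, which unsmoothed estimators do not have.

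A root-$n$ limit requires a bias of order $o(n^{-1/2})$. Banerjee, Durot and Sen (2019) obtain this for the inverse isotonic estimator. In several dimensions Shi, Lu and Song (2018) obtain $n^{-5/12}$ up to logarithms, and rates of distributional approximation for maximum score estimators are studied in [10]. We need a bound that survives conditioning on part of the sample, and we prove one directly as a lemma.

Section 2 defines the estimators and the limit objects. Section 3 states the results, and Section 4 concludes. Appendix A studies local maximizers, Appendix B proves the theorems, and Appendix C treats the breakdown point.

## 2 The estimators and their paths.

Consider the model

$$y_i=x_i'\beta_0+u_i,\qquad x_i\in R^k,\quad i=1,\dots,n. \tag{1}$$

Let $a_h(\beta)$ be the $h$th smallest of the values $|y_i-x_i'\beta|$. The LQS estimator $\hat\beta_h$ is a measurable minimizer of $a_h(\beta)$, and $\hat a_h$ is the minimum. Define $\hat\beta(a)=\hat\beta_h$ for $\hat a_h\le a<\hat a_{h+1}$, with $\hat a_{n+1}=\infty$. Then $\hat\beta(a)$ maximizes

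$$N(\beta,a)=\sum_i\big[1\{y_i\le x_i'\beta+a\}-1\{y_i<x_i'\beta-a\}\big], \tag{2}$$

and the maximum is $h$. This is also the mode regression criterion of Lee (1989).

To see which feature of (2) produces the second noise, we work with a wider class. For observations $z_i=(v_i,w_i)$ with $v_i$ real, and for $a$ in a compact interval $\mathcal A$, let

$$S_n(\beta,a)=\sum_{i=1}^n\sum_{j=1}^Jc_j(w_i,a)\,1\{v_i\le x(w_i)'\beta+d_j(a)\}. \tag{3}$$

Any of the $J$ inequalities may be strict. Let $\hat\beta(a)$ be any maximizer over a set $\mathcal B\subset R^k$ that is jointly measurable in $a$ and the sample.

**Assumption 1.** *For each $n$ the $z_i$ are independent. The law $\mu_i$ of $w_i$ on a compact metric space may depend on $n$ and may be a point mass, and $n^{-1}\sum\mu_i\Rightarrow\mu$. Given $w_i=w$, $v_i$ has a density $p(v|w)$ that does not depend on $i$ or $n$. The functions $x$ and $c_j$ are continuous, and the $d_j$ are continuously differentiable.*

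**Assumption 2.** *There is a continuously differentiable path $\beta(a)$ in the interior of $\mathcal B$ whose boundaries $\gamma_j(w,a)=x(w)'\beta(a)+d_j(a)$ satisfy the following.*

*(a) The derivatives $\dot\gamma_j=\partial\gamma_j/\partial a$ never vanish, and for each $w$ the $J$ intervals $\gamma_j(w,\mathcal A)$ are disjoint.*

*(b) For $v$ within a fixed positive distance of these intervals, $p$ is positive, $p$ and $\partial_vp$ are continuous in $(v,w)$, and $\partial_vp$ is Lipschitz in $v$ uniformly in $w$.*

**Assumption 3.** *(a) $\sum_j\int c_j\,p(\gamma_j|w)\,x\,d\mu_i=0$ for all $i$, $n$ and $a$.*

*(b) $V(a)=-\sum_j\int c_j\,\partial_vp(\gamma_j|w)\,xx'\,d\mu$ is positive definite for all $a$.*

*(c) For every $\rho>0$,*
$$\limsup_n\ \sup_{a\in\mathcal A}\ \sup_{\beta\in\mathcal B,\ |\beta-\beta(a)|\ge\rho}n^{-1}E[S_n(\beta,a)-S_n(\beta(a),a)]<0.$$

We now define the limit objects at a fixed $a$. Call $m=(j,w)$ a mark, and put

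$$\kappa(m)=c_j\,\mathrm{sgn}\,\dot\gamma_j,\qquad \xi(m)=x/\dot\gamma_j,\qquad \lambda(m)=V^{-1}\kappa\xi,\qquad \nu(dm)=|\dot\gamma_j|\,p(\gamma_j|w)\,\mu(dw).$$

Integrals over marks include a sum over $j$. Let $W$ be Gaussian white noise with control measure $d\tau\,\nu(dm)$, $\tau\in R$. Take a continuous version of

$$G(s,t)=\int\kappa\,[1\{\tau\le s+\xi't\}-1\{\tau\le s\}]\,W(d\tau,dm),\qquad s\in R,\ t\in R^k,$$

and define the stationary process

$$Z(s)=\arg\max_t\{G(s,t)-\tfrac12t'Vt\}.$$

Finally, set

$$\Sigma(a)=\int_{-\infty}^\infty E\,Z(0)Z(s)'\,ds,\qquad \Sigma_0(a)=\int\lambda\lambda'\,d\nu,\qquad \Delta(a)=\Sigma(a)-\Sigma_0(a). \tag{4}$$

By Assumption 2(a), at most one pair $(j,a)$ satisfies $v_i=\gamma_j(w_i,a)$. Call this $a$ the crossing time $T_i$, and let $\lambda_i$ be $\lambda(j,w_i)$ evaluated at $a=T_i$. If there is no such pair, put $T_i=\infty$ and $\lambda_i=0$. For a test function $\psi$ with values in $R^k$ define

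$$\eta_n(\psi)=\sqrt n\int\psi(a)'(\hat\beta(a)-\beta(a))\,da,\qquad \Lambda_n(\psi)=n^{-1/2}\sum_i\psi(T_i)'\lambda_i.$$

Thus $\eta_n$ is the path regarded as a generalized random process, and $\Lambda_n$ is its formal linearization.

## 3 Asymptotics for the path and for the estimators combined.

**Theorem 1.** *Under Assumptions 1–3 the integral defining $\Sigma(a)$ converges absolutely, $\Sigma$ is continuous, and $\Delta(a)$ is positive semidefinite, for $a$ in the interior of $\mathcal A$. Let $\psi_1,\psi_2$ be bounded measurable functions with compact support.*

*(a) If the supports lie in the interior of $\mathcal A$, then $\Lambda_n(\psi_1)$ and $\eta_n(\psi_2)-\Lambda_n(\psi_2)$ converge jointly to independent centred normal variables with variances*
$$\int\psi_1(a)'\Sigma_0(a)\psi_1(a)\,da\qquad\text{and}\qquad\int\psi_2(a)'\Delta(a)\psi_2(a)\,da.$$

*(b) Let $a_0$ be interior to $\mathcal A$ and $b_n=n^{-\alpha}$ with $0<\alpha<\frac13$. The same limit holds for the test functions $b_n^{-1/2}\psi_l((a-a_0)/b_n)$, with the constant matrices $\Sigma_0(a_0)$ and $\Delta(a_0)$ in the two integrals.*

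Proof. See Appendix B.

By linearity the convergence is joint over any finite family of test functions. Hence $\eta_n$ converges to white noise with intensity $\Sigma=\Sigma_0+\Delta$. The next theorem decides when the second component is present.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) For interior $a$ and $e\in R^k$, we have $e'\Delta(a)e=0$ if and only if*
$$\kappa(m)\kappa(\tilde m)\ \big[\xi(m)'V^{-1}\xi(\tilde m)\big]\ e'V^{-1}\big[\xi(m)-\xi(\tilde m)\big]=0 \tag{5}$$
*for $\nu\otimes\nu$-almost all $(m,\tilde m)$.*

*(b) Suppose that $\mu_i=\mu$ for all $i$, that $\psi$ is as in Theorem 1(a), and that $\int\psi'\Delta\psi\,da>0$. Then no square integrable function $g$ satisfies $\eta_n(\psi)=n^{-1/2}\sum g(z_i)+o_p(1)$.*

Proof. See Appendix B.

Condition (5) holds for a single moving threshold on the line, which is the situation in monotone estimation. It fails for a strip, because the two edges move in opposite directions as the strip widens. We now make this precise.

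**Assumption 4.** *In model (1):*

*(a) The regressors lie in a fixed compact set. They are either nonrandom, with empirical law converging weakly to $\mu$, or i.i.d. with law $\mu$ and independent of the errors. The matrix $Q=\int xx'd\mu$ is positive definite.*

*(b) The errors are i.i.d. with a positive, twice continuously differentiable density $f$. Its derivative is positive to the left of the mode and negative to the right.*

*(c) Either $f$ is symmetric about zero, or the first regressor equals one.*

Nonrandom regressors may depend on $n$, so polynomial trends in $i/n$ are allowed. By conditioning, the limit laws below also apply to bounded stationary ergodic regressors that are independent of the error sequence.

Let $\zeta(a)$ be the centre of the interval of half-width $a$ with the largest probability under $f$, and let $P(a)$ be that probability. Under symmetry $\zeta=0$.

**Theorem 3.** *Under Assumption 4 the LQS path satisfies Assumptions 1–3 on every compact interval $\mathcal A\subset(0,\infty)$, with $\beta(a)=\beta_0+(\zeta(a),0,\dots,0)'$. The matrix $\Delta(a)$ is positive definite for every $a>0$. If $f$ is symmetric, then*

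$$\Sigma_0(a)=\frac{f(a)}{2f'(a)^2}\,Q^{-1},\qquad \Sigma(a)=\frac{f(a)}{2f'(a)^2}\,K, \tag{6}$$

*where $K$ depends only on $\mu$ and $K-Q^{-1}$ is positive definite.*

Proof. See Appendix B.

At the upper quartile $a_0$ of $f$, the first matrix in (6) gives the covariance functional (13) of Zinde-Walsh (2002). Theorem 1(b) therefore compares two uses of the same kernel. Averaging the estimators near LMS gives a strictly larger covariance than the one obtained there by smoothing the criterion.

Next we combine the estimators. Let $\omega\ge0$ be a nonzero Lipschitz function with compact support in $(0,1)$. Define

$$\bar\beta=\frac{\sum_{h<n}\omega(h/n)(\hat a_{h+1}-\hat a_h)\hat\beta_h}{\sum_{h<n}\omega(h/n)(\hat a_{h+1}-\hat a_h)}. \tag{7}$$

This is a convex combination of ordinary LQS estimators. It needs neither a shrinking bandwidth nor a preliminary scale estimate.

**Theorem 4.** *Let Assumption 4 hold and put $\psi(a)=\omega(P(a))$. Then*

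$$\sqrt n(\bar\beta-\beta_0)\Rightarrow N\Big(0,\ \frac{\int\psi^2\Sigma\,da}{(\int\psi\,da)^2}\Big)$$

*for the whole vector if $f$ is symmetric about zero, and for the slopes otherwise. With i.i.d. regressors none of these coordinates is asymptotically linear. If $f$ is symmetric about zero with finite Fisher information $I(f)$, the infimum of the covariance over $\omega$ is $K/I(f)$.*

Proof. See Appendix B.

The information bound is $Q^{-1}/I(f)$. The best efficiency that (7) can approach is therefore below one, and it is the same for all these symmetric densities.

Inference does not require knowledge of $K$. Finitely many averages (7) whose weights have disjoint supports are asymptotically independent and normal around a common value. For any coordinate covered by Theorem 4, the ordinary two-sided 5% $t$-test applied to these averages is then asymptotically valid, though possibly conservative (Ibragimov and Müller, 2010).

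Theorems 1 and 2 also apply to the maximum score estimators of Manski (1985), which maximize $\sum(y_i-1+a)1\{v_i\le x_i'\beta\}$ at quantile $a$.

**Corollary.** *Let $(y_i,v_i,x_i)$ be i.i.d., with $y_i\in\{0,1\}$. Suppose that:*

*(a) $x_i$ has compact support, and its law gives no mass to any hyperplane through zero;*

*(b) the conditional density $p_0(v|x)>0$ and the probability $\Pi(v,x)=\Pr(y=1|v,x)\in(0,1)$ are jointly continuous together with their first two derivatives in $v$, and $\partial_v\Pi<0$;*

*(c) $\Pi(x'\beta(a),x)=1-a$ for all $x$ in the support and all $a\in\mathcal A\subset(0,1)$, with $\beta(a)$ interior to a compact set $\mathcal B$.*

*Then Theorem 1 holds for the maximum score path. The matrix $\Delta(a)$ has rank $k-1$, and its null space is spanned by $V(a)\dot\beta(a)$.*

Proof. See Appendix B.

## 4 Conclusions

Under Assumption 4 the white noise description of LMS holds for the unsmoothed estimators, with the half-width of the strip as the time variable. Its intensity is strictly larger than linearization predicts. The same averaging that raises the rate from $n^{1/3}$ to $n^{1/2}$ thus has a limit on its efficiency, which under symmetry is set by the design alone. Appendix C shows that, under symmetry, a modified average keeps the root-$n$ limit and has the highest possible breakdown point.

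The method orders the observations by the time at which a moving boundary reaches them. This requires bounded regressors and conditionally independent observations, so lagged dependent variables are not covered. We have not evaluated $K$ in closed form, and we have not treated (7) without the spacing weights.

## Appendix A. Moments and conditional means of local maximizers.

Put $\delta=n^{-1/3}$ and $L=n^{(1-3\alpha)/20}$. For Theorem 1(a) take $\alpha=0$ and $b_n=1$. Constants $C$ may change between occurrences, and $n$ is large. A quantity is *negligible* if it is $O(n^{-q})$ for every $q$.

We use the following maximal inequality (Pollard, 1990, Section 7). Let the $z_i$ be independent, and let $g$ range over a uniformly bounded VC-subgraph class. Suppose that all the $g(z_i)$ vanish outside an event $E_i$, where $\sum\Pr(E_i)\le N$ and $N\ge1$. Then

$$\Big\|\sup_g\Big|\sum_i(g(z_i)-Eg(z_i))\Big|\Big\|_q\le C_q\sqrt N. \tag{A1}$$

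A *local array* consists of $n$ independent elements. The $i$th is either empty or a point $z_i=(r_i,m_i)$ with $|r_i|\le r_*$, where $r_*>0$ is fixed. The point has a subprobability density $p_i(r,m)$ with respect to $dr\,\mu_i(dm)$. Define

$$g(z;t)=c(m)[1\{r\le x't\}-1\{r\le0\}],$$

with $g=0$ for an empty element. Let $S(t)=\sum g(z_i;t)$, $\bar S_i(t)=Eg(z_i;t)$ and $\bar S=n^{-1}\sum\bar S_i$. We require $|c|\le c_*$ and

$$|x|,\,p_i\le C,\quad |\partial_rp_i|\le Cp_i,\quad \partial_rp_i\text{ is }C\text{-Lipschitz in }r,$$
$$|\nabla\bar S(0)|\le C\delta,\qquad V_n=-\nabla^2\bar S(0)\ge C^{-1}I_k.$$

Since $\nabla\bar S_i(t)=\int c\,x\,p_i(x't,m)\,d\mu_i$, the Hessians are bounded and Lipschitz. On a small fixed ball $|t|<\rho_0$ we therefore have $\bar S(t)\le C\delta|t|-|t|^2/C$. Below, $t$ ranges over the rational points of this ball. All bounds depend only on the constants just listed.

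**Lemma 1.** *The radius $D=\sup\{|t|:S(t)\ge-2c_*\}$ satisfies $\|D\|_q\le C_q\delta$ for every $q$.*

Proof. Let $R$ be large. If $S(t)\ge-2c_*$ for some $t$ with $R\delta\le|t|<2R\delta$, then $S(t)-n\bar S(t)\ge R^2/(C\delta)$. Apply (A1) with $N=CnR\delta=CR\delta^{-2}$. The probability is at most $C_qR^{-3q/2}$. Summing over dyadic $R$ gives the result. ∎

Let $B=\{|t|<L\delta\}$, and let $\mathcal M$ be the set of maximizers of $S$ over $B$.

**Lemma 2.** *If $\hat t\in\mathcal M$ is chosen by a measurable rule that depends only on $\mathcal M$, then*
$$E\hat t=V_n^{-1}\nabla\bar S(0)+O(\delta^2).$$
*Moreover, $E\,\mathrm{diam}\,\mathcal M=O(\delta^2)$.*

Proof. We differentiate $E\max_BS$ along translations and dilations of $t$, in the manner of the Margulis–Russo formula.

*(i) Leaving out one point.* Let $S_{-i}$ omit the $i$th element, and let $\hat t_i$ be its maximizer over $B$ chosen by the same rule. Put $D_i=\sup\{|t|:S_{-i}(t)\ge-c_*\}$. Then $D_i\le D$, and $D_i$ is independent of $z_i$.

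All maximizers of $S$ and of $S_{-i}$ lie in $|t|\le D_i$. The two functions agree there unless $|r_i|\le CD_i$. Hence

$$E|\hat t-\hat t_i|\le CED_i^2\le C\delta^2. \tag{A2}$$

Also define

$$U_i(z)=\max_B\{S_{-i}+g(z;\cdot)\}-\max_BS_{-i}-g(z;\hat t_i).$$

Evaluating the first maximum at $\hat t_i$ shows that $U_i\ge0$.

*(ii) An identity.* Let $(\theta,e)$ be either $(1,0)$, or $(0,e)$ with $e$ a coordinate vector. Put $\varepsilon=n^{-4}$ and replace each $r_i$ by $(r_i-\varepsilon x_i'e)/(1+\varepsilon\theta)$. The new criterion is

$$S^\varepsilon(t)=S\big((1+\varepsilon\theta)t+\varepsilon e\big)-S(\varepsilon e).$$

Unless $D\ge L\delta/2$, the maximum of the first term over $B$ equals $\max_BS$. By Lemma 1,

$$E\max_BS^\varepsilon-E\max_BS=-n\varepsilon\,e'\nabla\bar S(0)+O(n\varepsilon^2).$$

We compute the same difference from the densities. Only points with $|r|\le CL\delta$ matter, so regard the others as empty. On this range the new density is $p_i+\varepsilon\dot p_i+O(\varepsilon^2)$, where

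$$\dot p_i=\partial_r[(\theta r+x'e)p_i].$$

The expectation is multilinear in the $n$ laws, and its integrand is bounded by $c_*n$. The difference therefore equals

$$\varepsilon\sum_i\int E[g(z;\hat t_i)+U_i(z)]\,\dot p_i\,dr\,d\mu_i+O(n^3\varepsilon^2).$$

Integration in $r$ gives $\int g(z;t)\dot p_i\,dr\,d\mu_i=(\theta t+e)'\nabla\bar S_i(t)-e'\nabla\bar S_i(0)$. Equate the two expressions, divide by $n\varepsilon$, and use (A2) to replace $\hat t_i$ by $\hat t$. The result is

$$E[(\theta\hat t+e)'\nabla\bar S(\hat t)]+n^{-1}\sum_i\int EU_i\ \dot p_i\,dr\,d\mu_i=O(\delta^2). \tag{A3}$$

*(iii) Dilation, then translation.* Take $(\theta,e)=(1,0)$. The first term of (A3) is $O(\delta^2)$ by Lemma 1. Moreover $\dot p_i=p_i+r\partial_rp_i\ge p_i/2$ on the range of integration. Since $U_i\ge0$,

$$n^{-1}\sum_i\int EU_i\ p_i\,dr\,d\mu_i\le C\delta^2.$$

Now take $\theta=0$. Then $|\dot p_i|\le Cp_i$, so (A3) gives $E\nabla\bar S(\hat t)=O(\delta^2)$. The expansion $\nabla\bar S(t)=\nabla\bar S(0)-V_nt+O(|t|^2)$ proves the first claim.

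For the second claim fix a coordinate. Choose one point of $\mathcal M$ within $\delta^2$ of the supremum of that coordinate over $\mathcal M$, and another within $\delta^2$ of the infimum. Apply the first claim to both and subtract. ∎

We return to (3). From now on $a$ lies in a fixed compact interval inside the interior of $\mathcal A$. Given weights $0\le\pi_i\le C$, form the array with

$$c(m)=c_j(w,a),\qquad p_i(r,m)=\pi_i\,p(\gamma_j(w,a)+r\,|\,w), \tag{A4}$$

where $r_*$ is small. When all $\pi_i=1$, its criterion is $S_n(\beta(a)+t,a)-S_n(\beta(a),a)$.

Metrize weak convergence by $d(\mu',\mu'')=\sum_l2^{-l}|\int g_l\,d(\mu'-\mu'')|$, where the $g_l$ are dense in the unit ball of continuous functions. Call $\pi$ *admissible* if

$$d\Big(n^{-1}\sum\pi_i\mu_i,\ n^{-1}\sum\mu_i\Big)\le n^{-1/4}.$$

Assumption 3(a) gives $\nabla\bar S(0)=0$. Also $V_n-V(a)\to0$, uniformly over $a$ and admissible $\pi$. These arrays are therefore local arrays with common constants.

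Let $\mathcal F_\sigma$ record which observations have $T_i\le\sigma$, and their values. Given $\mathcal F_\sigma$ the observations remain independent. On $\{T_i>\sigma\}$ the conditional law of $z_i$ is its original law multiplied by

$$\pi_i^\sigma=1\{T_i>\sigma\}/\Pr(T_i>\sigma).$$

Assumption 2(b) bounds $\Pr(T_i=\infty)$ away from zero. Thus these weights are bounded and independent, with mean one. By the moment inequality for independent sums and Minkowski's inequality, the distance in the definition of admissibility has $L^q$ norm $O(n^{-1/2})$. So $\pi^\sigma$ is admissible outside an event of negligible probability.

For $1\le R\le L$, let $\delta Z_n^R(a)$ be the first maximizer of $S_n(\beta(a)+t,a)$ over $|t|<R\delta$, in a fixed enumeration of the rational points. By Assumption 2(a) there is a constant $A\ge1$ such that $Z_n^R(a)$ depends only on observations with $|T_i-a|<AR\delta$. Put

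$$Z_n=Z_n^L,\qquad H_n(a)=\delta\sum_i\lambda_i1\{a<T_i\le a+\delta\},\qquad X_n=(Z_n',H_n')'.$$

The corresponding limit objects are

$$H(s)=\int\lambda\,1\{s<\tau\le s+1\}\,dW,\qquad X=(Z',H')',\qquad \Gamma_a(s)=EX(0)X(s)'.$$

**Lemma 3.** *All moments of $X_n(a)$ are bounded. The following hold uniformly in $a$ and $\sigma$, for $s\ge0$ with $a+s\delta$ in the same compact interval as $a$.*

*(i) If $\sigma\le a-AL\delta$, then $E|E(X_n(a)|\mathcal F_\sigma)|\le C\delta$.*

*(ii) If $\sigma\le a$, then $E|E(X_n(a)X_n(a+s\delta)'|\mathcal F_\sigma)|\le C((1+s)^{-2}+\delta)$.*

*(iii) If $\sigma\le a-AL\delta$ and $s$ is fixed, then $E|E(X_n(a)X_n(a+s\delta)'|\mathcal F_\sigma)-\Gamma_a(s)|\to0$.*

*Moreover, $\Gamma_a(s)$ is continuous in $a$, and $|\Gamma_a(s)|\le C(1+|s|)^{-2}$.*

Proof. On $\{T_i<\infty\}$ the crossing time and the mark have joint density $|\dot\gamma_j|p(\gamma_j|w)$ with respect to $da\,d\mu_i$. Since $\kappa\xi|\dot\gamma_j|=c_jx$, Assumption 3(a) gives

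$$E(\lambda_i|T_i)=0. \tag{A5}$$

Thus $H_n(a)$ is a sum of independent centred terms of size $O(\delta)$ with bounded total variance. The same is true given $\mathcal F_\sigma$ for $\sigma\le a$. This and Lemma 1 bound the moments.

If $\sigma\le a-AR\delta$, the conditional law of $Z_n^R(a)$ is its law in the array (A4) with weights $\pi^\sigma$. In any local array $Z_n^R=Z_n^L$ unless $D\ge R\delta$. Lemmas 1 and 2 therefore yield

$$\|E(Z_n^R(a)|\mathcal F_\sigma)\|_2\le C_q(\delta+R^{-q}). \tag{A6}$$

On the negligible inadmissible event we have used $|Z_n^R|\le L$. Taking $R=L$ proves (i).

For (ii) we may assume $s\ge2A$. Put $R=\min(L,s/(2A))$ and $\sigma'=a+s\delta/2$. Replacing $Z_n$ by $Z_n^R$ in both factors changes their product by $O(R^{-q})$ in $L^1$. The first factor is then $\mathcal F_{\sigma'}$-measurable. Condition on $\mathcal F_{\sigma'}$, and apply (A5) and (A6) to the second factor. This proves (ii).

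For (iii) take any sequence $a_n\to a$, any $\sigma_n\le a_n-AL\delta$, and any admissible realizations of $\pi^{\sigma_n}$. Work under the conditional laws. For $a'=a_n+s\delta$ consider the process

$$t\mapsto\delta[S_n(\beta(a')+\delta t,a')-S_n(\beta(a'),a')].$$

Its mean tends to $-t'Vt/2$, uniformly on compact sets. An observation with crossing time $a_n+\delta\tau$ and mark $m$ contributes

$$\delta(\kappa+o(1))\,[1\{\tau\le s+\xi't+o(1)\}-1\{\tau\le s\}].$$

On bounded ranges of $\tau$, the intensity of the points $(\tau,m)$, multiplied by $\delta^2$, converges to $d\tau\,\nu(dm)$. The products of individual means contribute $O(n\delta^4)=o(1)$ to covariances. Hence the covariances of these processes and of $H_n$, at the two indices $0$ and $s$, converge to those of $G$ and $H$.

The summands form a VC-subgraph class. Their envelopes are $O(\delta)$ and have bounded total second moment. The total second moment of an increment is at most $C|t-\tilde t|$. The functional central limit theorem for independent arrays (Pollard, 1990, Theorem 10.6) now gives joint convergence on compact sets.

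For $t\ne\tilde t$, the variance of $G(s,t)-G(s,\tilde t)$ is $\int\kappa^2|\xi'(t-\tilde t)|d\nu$. It is positive, since otherwise $V$ would be singular. A continuous Gaussian process with nondegenerate increments has almost surely at most one maximizer (Kim and Pollard, 1990, Lemma 2.6). Lemma 1 gives tightness, so the argmax theorem (ibid., Theorem 2.7) shows that $(X_n(a_n),X_n(a_n+s\delta))\Rightarrow(X(0),X(s))$. The moment bounds give convergence of second moments.

The sequences were arbitrary. This proves both the continuity of $\Gamma_a(s)$ and the uniform statement (iii). The bound on $\Gamma_a$ follows from (ii). ∎

## Appendix B. Proofs of the theorems.

We first record three facts about the limit model.

(G1) By scaling, $\sup_{|t|\le R}|G(s,t)|$ has $L^q$ norm $C_qR^{1/2}$. Let $0\le\theta\le1$, and let $\Psi$ be continuous with $|\Psi(t)|\le C|t|$. The argument of Lemma 1 bounds all moments of the maximizer of $\theta G(s,t)+\Psi(t)-t'Vt/2$, uniformly in $\theta$, $s$ and $\Psi$. If two such criteria agree on $|t|\le R$, their maximizers coincide unless one leaves that ball. Their means therefore differ by $O(R^{-q})$ for every $q$.

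(G2) The field $G(s,\cdot)$ has stationary increments, and its law is invariant under $t\mapsto-t$. Hence $EZ(s)=0$, and adding $t'Vb$ to the criterion shifts the law of the maximizer by $b$.

(G3) For square integrable $\varphi(\tau,m)$ let $\mathcal L(\varphi)=\exp(\int\varphi\,dW-\|\varphi\|^2/2)$. By the Cameron–Martin formula, weighting by $\mathcal L(\varphi)$ adds to $G$ the function

$$\Psi_\varphi(s,t)=\int\kappa\int_s^{s+\xi't}\varphi(\tau,m)\,d\tau\,\nu(dm).$$

**Proof of Theorem 1.**

Write $\psi_n$ for either test function, rescaled in case (b). It is bounded by $Cb_n^{-1/2}$ and supported in an interval of length $Cb_n$. By continuity of translation in $L^2$, $\|\psi_n(\cdot+s\delta)-\psi_n\|_{L^2}\to0$ uniformly for bounded $s$.

*(i) Reduction to local maximizers.* We have $\sup_{\beta,a}n^{-1}|S_n-ES_n|\to_p0$. This follows from (A1) on treating $d_j(a)$ as a free parameter and approximating the $c_j(\cdot,a)$ uniformly by finitely many functions. By Assumption 3(c), $\hat\beta(a)$ is uniformly consistent. Take $\rho_0$ so small that the balls of radius $\rho_0$ around the path lie in $\mathcal B$, and let $\Omega_n=\{\sup_a|\hat\beta(a)-\beta(a)|<\rho_0\}$.

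Fix $a$. The $v_i$ are conditionally independent with densities, and the $d_j(a)$ are distinct. Almost surely, therefore, any hyperplanes $\{\beta:x_i'\beta+d_j(a)=v_i\}$ with a common point have linearly independent normals. The value of the criterion at any point is then also taken on an open cell adjacent to that point, whether the inequalities are strict or weak.

Thus, on $\Omega_n$, $\hat\beta(a)-\beta(a)$ lies in the closure of $\mathcal M$ unless $D\ge L\delta$. Lemmas 1 and 2 give

$$E\big[|\hat\beta(a)-\beta(a)-\delta Z_n(a)|\,1_{\Omega_n}\big]\le C\delta^2. \tag{B1}$$

It follows that $\eta_n(\psi_n)=\delta^{-1/2}\int\psi_n'Z_n\,da+o_p(1)$.

Next, $\delta^{-1/2}\int\psi_n'H_n\,da=\Lambda_n(\bar\psi_n)$, where $\bar\psi_n(T)=\delta^{-1}\int_{T-\delta}^T\psi_n$. By (A5),

$$E\Lambda_n(\bar\psi_n-\psi_n)^2\le C\|\bar\psi_n-\psi_n\|_{L^2}^2\to0.$$

By the Cramér–Wold device it remains to study $Y_n=\delta^{-1/2}\int\chi_n'X_n\,da$, where $\chi_n$ is an $R^{2k}$-valued test function of the same kind.

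*(ii) Asymptotic normality.* By Lemma 3(ii), for any $\chi$ supported in our compact interval,

$$E\Big(\delta^{-1/2}\int\chi'X_n\,da\Big)^2\le C\|\chi\|_{L^2}^2+C\|\chi\|_{L^1}^2\le C\|\chi\|_{L^2}^2. \tag{B2}$$

Divide the interval into blocks $I_l$ of length $L^2\delta$, separated by gaps of length $2AL\delta$. The integral of $|\chi_n|^2$ over the gaps is $O(1/L)$. By (B2) the gaps may be dropped.

Let $\sigma_l$ be the midpoint of the gap preceding $I_l$, and put $Y_{nl}=\delta^{-1/2}\int_{I_l}\chi_n'X_n\,da$. Then $Y_{nl}$ is $\mathcal F_{\sigma_{l+1}}$-measurable. Lemma 3 gives

$$\sum_lE|E(Y_{nl}|\mathcal F_{\sigma_l})|\le C\delta^{1/2},\qquad \sum_lEY_{nl}^4\le C\delta^{-2}\sum_l\Big(\int_{I_l}|\chi_n|\Big)^4\le\frac{C\delta L^6}{b_n}.$$

Both bounds tend to zero. The sum of conditional second moments is

$$2\int_0^{L^2}\sum_l\int_{a,\,a+s\delta\in I_l}\chi_n(a)'\,E\big(X_n(a)X_n(a+s\delta)'|\mathcal F_{\sigma_l}\big)\,\chi_n(a+s\delta)\,da\,ds.$$

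For fixed $s$, Lemma 3(iii) shows that the sum over $l$ differs from $\int\chi_n'\Gamma_a(s)\chi_n\,da$ by $o(1)$ in $L^1$. Lemma 3(ii) supplies domination in $s$, apart from a term whose integral is $O(\delta L^2)=o(1)$. Hence the sum of conditional second moments is

$$\int\chi_n(a)'\Big[\int_{-\infty}^\infty\Gamma_a(s)\,ds\Big]\chi_n(a)\,da+o_p(1).$$

The matrix in brackets is continuous in $a$, so this converges to a constant in both cases of the theorem. The conditionally centred $Y_{nl}$ are martingale differences that satisfy Lyapunov's condition and have convergent total conditional variance. Thus $Y_n$ is asymptotically normal with that variance (Hall and Heyde, 1980, Corollary 3.1).

*(iii) The covariance.* The diagonal blocks of $\int\Gamma_a(s)ds$ are $\Sigma$ and $\Sigma_0$. We show that the off-diagonal block is also $\Sigma_0$.

Fix $e$ and write $W_R=\int_{-R}^Re'H(s)ds=\int\varphi_R\,dW$. The function $\varphi_R$ is bounded, equals $e'\lambda$ for $|\tau|\le R-1$, and satisfies $\|\varphi_R\|^2\le CR$. Therefore $\Psi_{\varphi_R}(0,t)=t'V\Sigma_0e$ for $|t|\le R/C$. With $\theta=R^{-2}$, facts (G1)–(G3) give

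$$E[Z(0)\mathcal L(\theta\varphi_R)]=\theta\Sigma_0e+O(R^{-q}).$$

Expanding $\mathcal L$ in $L^2$ shows that the left side is also $\theta E[Z(0)W_R]+O(\theta^2R)$. Divide by $\theta$ and let $R\to\infty$. We obtain $\int EZ(0)H(s)'ds=\Sigma_0$.

It follows that $Z-H$ has long-run covariance $\Delta$, and zero long-run cross-covariance with $H$. This proves the independence and the semidefiniteness. ∎

**Proof of Theorem 2.**

Put $U(s)=e'(Z(s)-H(s))$. By the preceding proof, $e'\Delta e=\lim_{T\to\infty} T^{-1}\mathrm{var}\int_0^TU\,ds$.

*(i) If (5) fails, then $e'\Delta e>0$.* We construct a compactly supported perturbation of $W$ that changes the mean of $\int U$.

Choose bounded functions $g_1,g_2$ of the mark such that the left side of (5), multiplied by $g_1(m)g_2(\tilde m)$, has a nonzero integral $\iota$. Choose smooth functions $\chi_1,\chi_2$ supported in $[-1,1]$, with zero integrals and $\int\dot\chi_1\chi_2=1$. Put

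$$\varphi(\tau,m)=\chi_1(\tau)g_1(m)+\chi_2(\tau)g_2(m),\qquad \Psi=\Psi_\varphi.$$

The $t$-derivatives of $\Psi$ are bounded, and at $t=0$

$$\nabla\Psi=\int\kappa\xi\,\varphi(s,m)\,d\nu,\qquad \nabla^2\Psi=\int\kappa\xi\xi'\,\partial_s\varphi(s,m)\,d\nu.$$

For small $\varepsilon$ the function $\varepsilon\Psi(s,t)-t'Vt/2$ is strongly concave. Its maximizer $z(s)$ is zero for $|s|>1$. The first order condition gives, uniformly in $s$,

$$z(s)=\varepsilon V^{-1}\nabla\Psi+\varepsilon^2V^{-1}\nabla^2\Psi\,V^{-1}\nabla\Psi+O(\varepsilon^3).$$

The first term integrates to zero. For the second use $\int\dot\chi_l\chi_l=0$ and $\int\dot\chi_2\chi_1=-1$. This yields

$$\int e'z(s)\,ds=\varepsilon^2\iota+O(\varepsilon^3).$$

Fix a small $\varepsilon$ for which this integral is nonzero.

Now enlarge the perturbation so that it dominates the noise. For $M\ge1$ let $\mathcal L=\mathcal L(\varphi_M)$, where $\varphi_M(\tau,m)=\varepsilon M\varphi(\tau/M,m)$. By (G3) and scaling, under the weight $\mathcal L$ the variable $Z(Ms)/M$ is distributed as the maximizer of

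$$M^{-3/2}G(s,t)+\varepsilon\Psi(s,t)-\tfrac12t'Vt.$$

By (G1) its mean tends to $z(s)$ as $M\to\infty$.

For $|s|>1$ we have $\Psi(s,t)=0$ on $|t|\le(|s|-1)/C$, and without $\Psi$ the maximizer has mean zero by symmetry. So (G1) bounds the mean by $C(1+|s|)^{-2}$, uniformly in $M$. By dominated convergence we can fix $M$ with $\int E[e'Z(s)\mathcal L]ds\ne0$. On the other hand, $\int E[H(s)\mathcal L]ds=\int\lambda\varphi_M\,d\tau\,d\nu=0$. Hence

$$\Phi=\int E[U(s)\mathcal L]\,ds\ne0,$$

and this integral converges absolutely.

Let $\mathcal L_l$ be the weight obtained by translating $\varphi_M$ by $2Ml$. These weights are independent, with mean one and a common variance $v\in(0,\infty)$. We use Bessel's inequality, in the spirit of Wehr and Aizenman (1990):

$$\mathrm{var}\int_0^{2MN}U\,ds\ \ge\ \frac1v\sum_{l=1}^N\Big(\int_0^{2MN}E[U(s)\mathcal L_l]\,ds\Big)^2=\frac Nv\,(\Phi^2+o(1)).$$

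The last step holds by stationarity, since each integral tends to $\Phi$ when both $l$ and $N-l$ grow. Therefore $e'\Delta e\ge\Phi^2/(2Mv)>0$.

*(ii) If (5) holds, then $e'\Delta e=0$.* Change coordinates so that $V=I_k$. Discard marks with $\kappa\xi=0$, which contribute to neither $G$ nor $H$. The support of the distribution of $\xi$ spans $R^k$, because $G$ has nondegenerate increments.

By (5), two points of this support with different values of $e'\xi$ are orthogonal. The support thus splits into finitely many classes that span orthogonal subspaces. The maximization splits into independent problems on these subspaces. It is enough to treat one class, on which $e'\xi$ is constant. If the constant is zero, the component of $e$ in that subspace is zero. Otherwise rescale $e$ so that $e'\xi=1$.

Then $G(s,t)=G(0,t+se)-G(0,se)$. The function

$$Y(s)=\max_t\{G(0,t)-\tfrac12|t-se|^2\}$$

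is locally Lipschitz. By the envelope theorem its derivative is $e'Z(s)$ almost everywhere. The process $Y(s)-G(0,se)$ is stationary with finite variance. Hence $\int_0^Te'Z\,ds-G(0,Te)$ is bounded in $L^2$.

Since $e'\lambda=\kappa$, the difference $\int_0^Te'H\,ds-G(0,Te)$ is also bounded in $L^2$. Thus $\int_0^TU\,ds$ has bounded variance, and part (a) is proved.

*(iii) Part (b).* Suppose that $g$ exists. Tightness forces $Eg=0$. Let $\varrho(v,w)$ have mean zero, and let it and its first two derivatives in $v$ be bounded and continuous. Weight the sample by $\mathcal L_n=\prod(1+n^{-1/2}\varrho(z_i))$, which is bounded in $L^4$.

At each $a$ the weighted model is a local array, with $V_n\to V(a)$ and

$$\nabla\bar S(0)=n^{-1/2}\sum_j\int c_j\,x\,p(\gamma_j|w)\,\varrho(\gamma_j,w)\,d\mu.$$

Put $Y_n=\delta^{-1/2}\int\psi'Z_n\,da$. Since $\sqrt n\,\delta^2\to0$, Lemma 2 gives

$$E[Y_n\mathcal L_n]\to E[\psi(T_1)'\lambda_1\,\varrho(z_1)].$$

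The difference $Y_n-n^{-1/2}\sum g(z_i)$ tends to zero in probability, and it is bounded in $L^2$ by (B2). Therefore we also have $E[Y_n\mathcal L_n]\to E[g\varrho]$.

Such functions $\varrho$ are dense among the centred square integrable functions. So $g(z_1)=\psi(T_1)'\lambda_1$, and $\eta_n(\psi)-\Lambda_n(\psi)\to_p0$. This contradicts Theorem 1. ∎

**Proof of Theorem 3.**

Take $v=y$, $w=x$, $\mathcal B=R^k$, $c_1=1$, $c_2=-1$, $d_1=a$ and $d_2=-a$. Assumptions 1 and 2(b) follow directly from Assumption 4.

The probability of $[u-a,u+a]$ increases strictly up to $u=\zeta(a)$ and then decreases strictly. Here $f(\zeta+a)=f(\zeta-a)$, and the mode lies strictly between $\zeta-a$ and $\zeta+a$. This equation is Assumption 3(a). The implicit function theorem gives

$$\dot\zeta=\frac{f'(\zeta-a)+f'(\zeta+a)}{f'(\zeta-a)-f'(\zeta+a)}\in(-1,1).$$

Hence $\dot\gamma_1=\dot\zeta+1>0>\dot\zeta-1=\dot\gamma_2$. The two boundaries stay on opposite sides of the conditional mode, so Assumption 2(a) holds. Also $V=[f'(\zeta-a)-f'(\zeta+a)]Q$ is positive definite.

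The regressors are bounded and their second moments converge to $Q$. So there is $c>0$ such that $n^{-1}\sum\mu_i\{|x'e|\ge c\}\ge c$ for all unit vectors $e$ and large $n$. Together with the strict monotonicity above, this gives Assumption 3(c).

Let $e\ne0$, and choose $x$ in the support of $\mu$ with $e'V^{-1}x\ne0$. We have $\kappa=1$. At the marks $(1,x)$ and $(2,x)$ the left side of (5) is

$$\frac{x'V^{-1}x}{\dot\gamma_1\dot\gamma_2}\ e'V^{-1}x\ \Big(\frac1{\dot\gamma_1}-\frac1{\dot\gamma_2}\Big)\ne0.$$

By continuity (5) fails on a set of positive measure. Theorem 2 shows that $\Delta(a)$ is positive definite.

Under symmetry $\xi=\pm x$, the measure $\nu$ equals $f(a)\mu$ for each sign, and $V=2|f'(a)|Q$. This gives $\Sigma_0$ in (6). Let $Z_*$ be the limit process defined with $f(a)$ and $|f'(a)|$ replaced by one. Its law depends only on $\mu$. By scaling, $Z(\cdot)$ has the law of $\ell Z_*(\cdot/\ell)$, where $\ell^3=f(a)/f'(a)^2$. Hence (6) holds with

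$$K=2\int_{-\infty}^\infty E\,Z_*(0)Z_*(s)'\,ds.\qquad∎$$

**Proof of Theorem 4.**

Let $N^*(a)=\max_\beta N(\beta,a)$. The numerator of (7) is $\int\omega(N^*(a)/n)\hat\beta(a)da$, and the denominator is $\int\omega(N^*(a)/n)da$. Since $\max_\beta EN(\beta,a)=nP(a)$, inequality (A1) gives

$$\sup_a|N^*(a)/n-P(a)|=O_p(n^{-1/2}). \tag{B3}$$

With probability tending to one, the weights therefore vanish outside a fixed compact interval in $(0,\infty)$. On that interval $\int|\hat\beta(a)-\beta(a)|da=O_p(\delta)$, by (B1) and Lemma 3.

Replacing $\omega(N^*/n)$ by $\psi$ in $\int\omega(N^*/n)(\hat\beta-\beta)da$ thus costs $O_p(n^{-1/2}\delta)$. The denominator tends to $\int\psi$. In the stated coordinates $\beta(a)$ equals $\beta_0$. Theorems 1–3 now give the limit law and the failure of linearity.

Under symmetry $I(f)=\int_0^\infty2f'^2/f$. By the Cauchy–Schwarz inequality,

$$\Big(\int\psi\Big)^2\le I(f)\int\psi^2\frac{f}{2f'^2}.$$

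Equality is approached by taking $\psi$ equal to $f'^2/f$ times smooth cutoffs that increase to one on $(0,\infty)$. The corresponding $\omega=\psi\circ P^{-1}$ are Lipschitz with compact support in $(0,1)$. ∎

**Proof of the Corollary.**

Take $J=1$, $w=(x,y)$, $c_1=y-1+a$ and $d_1=0$. Then $p(v|w)=p_0\Pi^y(1-\Pi)^{1-y}/\Pr(y|x)$. The denominator is positive, and it is continuous by Scheffé's lemma. This gives Assumptions 1 and 2(b).

The support of $x$ spans $R^k$. By the implicit function theorem $\beta(a)$ is therefore continuously differentiable, with $x'\dot\beta=-1/\partial_v\Pi>0$. Condition (c) gives Assumption 3(a), and $V=-E[p_0\,\partial_v\Pi\,xx']$, evaluated at $v=x'\beta(a)$, is positive definite. The population criterion is continuous and is uniquely maximized at $\beta(a)$. Compactness gives Assumption 3(c).

In (5) the factors $\kappa(m)\kappa(\tilde m)$ and $\xi(m)'V^{-1}\xi(\tilde m)$ are nonzero almost everywhere. So (5) says that $e'V^{-1}x/(x'\dot\beta)$ is almost surely constant. This holds exactly when $V^{-1}e$ is a multiple of $\dot\beta$. ∎

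## Appendix C. The breakdown point of the averaged estimator.

The LQS estimators with $h/n$ far from $\frac12$ are less robust than LMS. A simple safeguard removes their effect on the breakdown point of the average.

Put $h_0=[(n+k+1)/2]$. In (7) replace $\hat\beta_h$ by $\hat\beta_{h_0}$ whenever $a_{h_0}(\hat\beta_h)>2\hat a_{h_0}$. Call the result $\bar\beta^*$. If all the weights vanish, set $\bar\beta^*=\hat\beta_{h_0}$.

**Theorem C.** *Let $n>k$, and suppose that any $k$ of the $x_i$ are linearly independent. Then the breakdown point of $\bar\beta^*$ is at least $([(n-k)/2]+1)/n$. Under Assumption 4 with $f$ symmetric about zero, $\Pr(\bar\beta^*=\bar\beta)\to1$.*

This value is the upper bound for regression equivariant estimators (Rousseeuw and Leroy, 1987, Chapter 3).

Proof. Let $M=\max|y_i|$ in the original sample, and replace at most $[(n-k)/2]$ observations. At least $h_0$ original observations remain, so the choice $\beta=0$ shows that $\hat a_{h_0}\le M$.

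Every vector $\beta$ that enters the average has at least $h_0$ absolute residuals not exceeding $2M$. At least $k$ of these belong to original observations, and for them $|x_i'\beta|\le3M$. Linear independence confines $\beta$ to a ball determined by the original sample. Any convex combination stays in that ball.

Now let $f$ be symmetric. By (B3) and uniform consistency, all $\hat\beta_h$ with positive weight converge uniformly to $\beta_0$. The function $a_{h_0}(\cdot)$ is Lipschitz with constant $\max|x_i|$. Both $a_{h_0}(\beta_0)$ and $\hat a_{h_0}$ converge to $P^{-1}(\frac12)>0$. With probability tending to one, therefore, no replacement occurs. ∎
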